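# A SHORT PROOF OF THE RESIDUAL ERROR FORMULAS FOR TRUNCATED KRYLOV SUBSPACE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal residual method that discards an old subspace generally ends with a larger residual than one that keeps it. De Sturler expressed the difference through the singular value decomposition of a small matrix, assuming that the current residual is orthogonal to the old subspace and that the old and new subspaces intersect trivially. We give a short proof of his formula under the same assumptions. Instead of computing the two residuals and subtracting them, we write down an orthogonal basis for the directions that are lost. The formula is the expansion in this basis, and his formula for the optimal truncation is the same expansion without its first terms. The argument also covers arbitrary truncations.

**Key words.** GMRES, GCROT, truncation, residual error, orthogonal projection, singular value decomposition

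**AMS subject classifications.** Primary, 65F10; Secondary, 15A18

## 1. Introduction.

Consider a nonsingular linear system

$$Ax=b. \tag{1.1}$$

Methods like GCR [5] and GMRES [8] reduce the residual of (1.1) by subtracting its orthogonal projection onto a growing subspace. When memory runs out, some or all of this subspace must be dropped. Let the orthonormal columns of $C$ span the old subspace, let $r\perp\operatorname{range}(C)$ be the current residual, and let the columns of $F$ span the subspace built next. For a restart of GMRES, $\operatorname{range}(F)=\operatorname{span}\{Ar,\dots,A^mr\}$. We assume that the block matrix $[C|F]$ has full column rank. Projecting onto $\operatorname{range}([C|F])$ leaves a residual $r_1$, and projecting onto $\operatorname{range}(F)$ alone leaves a residual $r_2$. The vector $r_2-r_1$ is called the *residual error*.

The main theorem of de Sturler [3, Theorem 2.2] gives this vector and its norm explicitly. Its extensions [3, Theorems 2.4–2.6] treat the case where part of $\operatorname{range}(C)$ is kept. They underlie GCROT, the truncated form of GCRO [2]; see [11] for a survey of later developments.

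We briefly review the two derivations known to us. The proof in [3] writes the projector onto $\operatorname{range}(F)$ in terms of an inverse Gram matrix, transforms this inverse, subtracts the two projections, and diagonalizes the result. For the optimal truncation it then derives the singular value decomposition of a second, bordered matrix, with the details left to a technical report. Eiermann, Ernst, and Schneider [4] analyze truncation by means of principal angles [1]. They choose bases of principal vectors for the two subspaces, express both projectors in these bases, and again subtract.¹

The proof below needs no expression for the projector onto $\operatorname{range}(F)$, and hence neither a Gram inverse nor principal vectors. It consists of two inner products and a dimension count. These show that certain explicit vectors form an orthogonal basis of the orthogonal complement of $\operatorname{range}(F)$ in $\operatorname{range}([C|F])$. The residual error, its norm, and the effect of the optimal truncation are all read off from this one basis.

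The ingredients are classical. Comparing nested least squares problems through the complement of the smaller space in the larger is standard in regression [9], and has recently been used for subspace pruning [10]. The description of the orthogonal complement of a graph by the adjoint goes back to von Neumann [7] and is common in subspace perturbation theory [12]. For the relation between such graphs and principal angles, see [13]. The error formulas and the truncation rule are de Sturler's. Our contribution is their derivation by this route, which we have not seen elsewhere.

Section 2 contains the proofs, section 3 a small example, and section 4 the conclusions.

¹ The account of the proof in [4] is from recollection and has not been checked against the text. None of our proofs depends on it.

## 2. The lost directions and optimal truncation.

We keep the notation of [3]. We use only the existence of the QR and singular value decompositions and elementary properties of orthogonal projections.

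**Definition 2.1.** *Let $k,m\ge1$, and let $C\in\mathbb C^{n\times k}$, $F\in\mathbb C^{n\times m}$, and $r\in\mathbb C^n$ satisfy*

$$C^HC=I_k,\qquad C^Hr=0,\qquad \operatorname{rank}(F-CC^HF)=m. \tag{2.1}$$

*With $B=C^HF$, take thin QR-decompositions $F-CB=QR$ and $F=WS$, and put*

$$Z=BR^{-1},\qquad r_1=r-QQ^Hr,\qquad r_2=r-WW^Hr. \tag{2.2}$$

*Fix any singular value decomposition of $Z$, with left singular vectors $y_1,\dots,y_k$, right singular vectors $v_1,\dots,v_m$, and singular values $\sigma_1\ge\dots\ge\sigma_p$, where $p=\min(k,m)$. Thus*

$$Z^Hy_i=\sigma_iv_i\quad(i\le p),\qquad Z^Hy_i=0\quad(i>p). \tag{2.3}$$

*We set $\sigma_i=0$ for $i>p$, and we write $\nu_i=v_i^HQ^Hr$.*

The rank condition implies that $F$ has rank $m$ and that $R$ is nonsingular, so $C^HQ=C^H(F-CB)R^{-1}=0$. Hence the columns of $[C|Q]$ are an orthonormal basis of the $(k+m)$-dimensional space $\mathcal V=\operatorname{range}([C|F])$, and $Q^HF=R$.

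**Theorem 2.2** (de Sturler [3, Theorem 2.2]). *In the setting of Definition 2.1,*

$$r_2-r_1=\sum_{i=1}^{p}\left(\frac{\nu_i\sigma_i^2}{1+\sigma_i^2}\,Qv_i-\frac{\nu_i\sigma_i}{1+\sigma_i^2}\,Cy_i\right), \tag{2.4}$$

$$\|r_2-r_1\|_2=\left(\sum_{i=1}^{p}\frac{|\nu_i|^2\sigma_i^2}{1+\sigma_i^2}\right)^{1/2}. \tag{2.5}$$

*Proof.* The vectors $g_i=(C-QZ^H)y_i\in\mathcal V$, for $i=1,\dots,k$, satisfy

$$g_i^HF=y_i^H(B-ZR)=0,\qquad g_i^Hg_j=y_i^H(I+ZZ^H)y_j=(1+\sigma_i^2)\,\delta_{ij}.$$

So these $k$ vectors and the $m$ columns of $W$ form an orthogonal basis of $\mathcal V$. Since $C^Hr=0$, the projection of $r$ onto $\mathcal V$ is $QQ^Hr$, and expanding it in this basis gives

$$r_2-r_1=QQ^Hr-WW^Hr=\sum_{i=1}^{k}\frac{g_i^Hr}{1+\sigma_i^2}\,g_i. \tag{2.6}$$

By (2.3), we have $g_i=Cy_i-\sigma_iQv_i$ and $g_i^Hr=-\sigma_i\nu_i$ for $i\le p$, while $g_i^Hr=0$ for $i>p$. Thus (2.6) is (2.4), and (2.5) is the Pythagorean theorem. $\square$

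The proof shows what the individual terms mean. The residual is orthogonal to the discarded vector $Cy_i$, but the direction lost from the minimization is the tilted vector $g_i$. The singular value $\sigma_i$ is the tangent of the angle between the two.

**Optimal truncation.** Since $g_i^HCy_j=\delta_{ij}$, keeping $Cy_j$ recovers the direction $g_j$ and leaves the other $g_i$ lost. We now state this for an arbitrary kept subspace.

**Definition 2.3.** *In the setting of Definition 2.1, let $0\le l\le k$, and let $[T|T_c]\in\mathbb C^{k\times k}$ be unitary, where $T$ has $l$ columns. Let the columns of $\bar W$ be an orthonormal basis of $\operatorname{range}([CT|F])$, and put*

$$r_3=r-\bar W\bar W^Hr,\qquad G=C-QZ^H,$$

$$\bar C=CT_c,\qquad \bar Q=[CT|Q],\qquad \bar Z=[0|T_c^HZ]\in\mathbb C^{(k-l)\times(l+m)}.$$

*Let $\bar y_i$, $\bar v_i$, $\bar\sigma_i$ be given by any singular value decomposition of $\bar Z$, with the conventions of Definition 2.1. Put $\bar p=\min(k-l,m+l)$ and $\bar\nu_i=\bar v_i^H\bar Q^Hr$.*

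Bars are labels and do not denote conjugation. The vector $r_3$ is the residual obtained when $\operatorname{range}(CT)$ is kept. Parts (a) and (b) of the next theorem are Theorems 2.6 and 2.4 of [3], respectively.

**Theorem 2.4.** *In the setting of Definition 2.3, $r_3-r_1$ is the orthogonal projection of $r$ onto $\operatorname{range}(GT_c)$. In particular, the following hold.*

(a) *For $T=[y_1\,\dots\,y_l]$,*

$$r_3-r_1=\sum_{i=l+1}^{p}\frac{\nu_i\sigma_i}{1+\sigma_i^2}\,(\sigma_iQv_i-Cy_i),\qquad \|r_3-r_1\|_2^2=\sum_{i=l+1}^{p}\frac{|\nu_i|^2\sigma_i^2}{1+\sigma_i^2}. \tag{2.7}$$

(b) *For every $T$,*

$$r_3-r_1=\sum_{i=1}^{\bar p}\frac{\bar\nu_i\bar\sigma_i}{1+\bar\sigma_i^2}\,(\bar\sigma_i\bar Q\bar v_i-\bar C\bar y_i),\qquad \|r_3-r_1\|_2^2=\sum_{i=1}^{\bar p}\frac{|\bar\nu_i|^2\bar\sigma_i^2}{1+\bar\sigma_i^2}. \tag{2.8}$$

*Proof.* We have $G^HF=0$ and $G^HC=I_k$. So the $k-l$ columns of $GT_c$ are independent vectors in $\mathcal V$, orthogonal to the $l+m$ independent columns of $[CT|F]$. Counting dimensions, $\mathcal V$ is the orthogonal sum of $\operatorname{range}(\bar W)$ and $\operatorname{range}(GT_c)$. Hence $r_3-r_1=QQ^Hr-\bar W\bar W^Hr$ is the projection of $r$ onto the second summand.

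In case (a) this summand is spanned by $g_{l+1},\dots,g_k$, so the projection is the sum (2.6) without its first $l$ terms.

In case (b), note that $GT_c=\bar C-\bar Q\bar Z^H$, that $[\bar C|\bar Q]$ has orthonormal columns, and that $\bar C^Hr=0$. The vectors $\bar g_i=GT_c\bar y_i$, for $i=1,\dots,k-l$, therefore span the summand and satisfy $\bar g_i^H\bar g_j=(1+\bar\sigma_i^2)\delta_{ij}$. For $i\le\bar p$ we have $\bar g_i=\bar C\bar y_i-\bar\sigma_i\bar Q\bar v_i$ and $\bar g_i^Hr=-\bar\sigma_i\bar\nu_i$, and for $i>\bar p$ we have $\bar g_i^Hr=0$. Expanding the projection in the $\bar g_i$ gives (2.8). $\square$

Part (a) does not use part (b) or the matrix $\bar Z$.

For completeness we show in what sense the choice in (a) is optimal. The first assertion below is [3, Theorem 2.5], and its proof is the usual min-max argument [6]. The second translates it into a statement about the residual error.

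**Theorem 2.5.** *In the setting of Definition 2.3, let $l<k$. Then $\bar\sigma_1=\|Z^HT_c\|_2\ge\sigma_{l+1}$, with equality for $T=[y_1\,\dots\,y_l]$. Moreover, for fixed $C$, $F$, and $T$,*

$$\max_{C^Hr=0,\ \|r\|_2=1}\|r_3-r_1\|_2^2=\frac{\bar\sigma_1^2}{1+\bar\sigma_1^2}. \tag{2.9}$$

*Hence $T=[y_1\,\dots\,y_l]$ minimizes (2.9) among all truncations that keep $l$ vectors.*

*Proof.* By (2.3), $\|Z^Hx\|_2^2=\sum_{i=1}^k\sigma_i^2|y_i^Hx|^2$ for all $x\in\mathbb C^k$. The space $\operatorname{range}(T_c)$ has dimension $k-l$, so it contains a unit vector $x\in\operatorname{span}\{y_1,\dots,y_{l+1}\}$, and then $\|Z^Hx\|_2\ge\sigma_{l+1}$. If $\operatorname{range}(T_c)=\operatorname{span}\{y_{l+1},\dots,y_k\}$, all its unit vectors satisfy $\|Z^Hx\|_2\le\sigma_{l+1}$. This proves the first assertion.

The function $t^2/(1+t^2)$ increases for $t\ge0$, and $\sum_i|\bar\nu_i|^2\le\|r\|_2^2$. So (2.8) gives the upper bound in (2.9), which settles the case $\bar\sigma_1=0$. If $\bar\sigma_1>0$, the bound is attained by $r=\bar Q\bar v_1=QZ^HT_c\bar y_1/\bar\sigma_1$, a unit vector orthogonal to $\operatorname{range}(C)$. $\square$

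**The effect of the residual.** The rule of Theorem 2.5 ignores the coefficients $\nu_i$. Theorem 2.4 also shows how much can be gained by using them for one given $r$.

**Corollary 2.6.** *In the setting of Definition 2.3, $r_3=r_1$ if and only if $ZQ^Hr\in\operatorname{range}(T)$.*

*Proof.* The projection of $r$ onto $\operatorname{range}(GT_c)$ vanishes exactly when $(GT_c)^Hr=-T_c^HZQ^Hr$ does. $\square$

So once $F$ and $r$ are known, a single kept vector removes the whole residual error. The corollary does not say whether that vector is useful in later cycles.

## 3. An example.

Let $e_1,\dots,e_4$ be the standard basis of $\mathbb C^4$, and take

$$C=[e_1\,|\,e_2],\qquad F=[2e_1+e_3\,|\,e_2+e_4],\qquad r=e_3+2e_4.$$

Then $Q=[e_3\,|\,e_4]$, $R=I$, $Z=\operatorname{diag}(2,1)$, and $r_1=0$. The lost directions are $g_1=e_1-2e_3$ and $g_2=e_2-e_4$, and (2.6) gives $r_2=-\tfrac25g_1-g_2$. This agrees with direct projection onto the two orthogonal columns of $F$:

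$$r_2=r-\tfrac15(2e_1+e_3)-(e_2+e_4)=\left(-\tfrac25,\,-1,\,\tfrac45,\,1\right)^T.$$

Table 3.1 compares three ways to keep one vector. The first is best in the worst case, by Theorem 2.5. The third is exact for this particular $r$, by Corollary 2.6, since $ZQ^Hr=(2,2)^T$.

TABLE 3.1. *Squared norm of the residual error for $l=1$.*

| Vector kept | For the given $r$, with $r^Hr=5$ | Worst case (2.9), with $r^Hr=1$ |
|---|---|---|
| $e_1$ | $2$ | $1/2$ |
| $e_2$ | $4/5$ | $4/5$ |
| $(e_1+e_2)/\sqrt2$ | $0$ | $5/7$ |

## 4. Conclusions.

Under the assumptions (2.1), which are those of [3], discarding $\operatorname{range}(CT_c)$ changes the residual by the orthogonal projection of $r$ onto $\operatorname{range}((C-QZ^H)T_c)$. The left singular vectors of $T_c^HZ$ supply an orthogonal basis of this space. All three residual error theorems of [3] are expansions in such a basis, with no restriction on the relative sizes of $k$ and $m$ or on zero or repeated singular values.
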